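# Monotone Formulas for Strict $L_\infty$ Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Basic and Prefix $L_\infty$ isotonic regressions on a directed acyclic graph are monotonic in the data, and each has a max-min formula of quadratic size that makes this evident. The strict isotonic regression is also monotonic, but we show that it has no comparable formula. There are bounded-degree bipartite graphs with at most $n$ vertices on which, for unweighted data, every exact formula for one of its values has size $2^{\Omega(n/\log n)}$ if it is built from max, min, and differentiable nondecreasing functions. This is close to optimal. For every graph with $n$ vertices, $m$ edges, and fixed positive weights, there are max-min formulas of size $2^{O(m(\log\log m)^2/\log m)}$, and also of size $2^{o(n)}$. The proof yields monotone Boolean circuits of size $n$ whose functions require monotone depth $\Omega(n/\log n)$, matching the Paterson–Valiant upper bound.

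**Keywords:** isotonic regression; supremum norm; max-min formula; monotone circuit; lower bound

**AMS Classifications:** 62G08, 68Q06, 68Q17

## 1 Introduction

Isotonic regression fits a nondecreasing function to data on a partially ordered set. Under the supremum norm there are usually many optimal fits, so a rule is needed for choosing one. For example, on the consecutive values 5, 1, 4, the rule known as Prefix gives 3, 3, 4.5, while the rule known as Strict gives 3, 3, 4. Stout [1] showed that Strict, the limit of $L_p$ isotonic regression as $p\to\infty$, minimizes the largest error, then the second largest, and so on. He also characterized it as the only rule that is monotonic in the data and preserves level set trimming.

The older rules Basic and Prefix have one advantage: each value is given by a short expression in max, min, and weighted means. Such an expression is visibly monotonic, and can be evaluated in a logarithmic number of parallel steps. The classical expression for Strict ranges over all upper and lower sets of the order, and can have $2^{\Theta(n)}$ terms. In [1] the monotonicity of all three rules is attributed to the monotonicity of the operations that calculate them. We ask how far a calculation of Strict by such operations can be shortened.

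Section 3 shows that polynomially many operations suffice if intermediate results may be reused, using $n$ successive stages. Section 4 shows that this cannot be improved to a short formula or to a few stages. On some bounded-degree DAGs, an exact formula using max, min, and differentiable nondecreasing functions must have size $2^{\Omega(n/\log n)}$, even for unweighted data. This needs a separation between monotone Boolean circuits and formulas that is sharper than those we know of. It is proved in Section 4.3, where the earlier work is discussed.

Section 5 shows that, in terms of the number of edges $m$, the exponent is correct to within a factor of $O((\log\log m)^2)$. It also shows that no family of DAGs requires size $2^{\Omega(n)}$. Section 6 lists the limitations of the results.

## 2 Basics

Let $G=(V,E)$ be a directed acyclic graph (DAG) with $n$ vertices and $m$ edges. We write $u\preceq v$ iff there is a path, possibly empty, from $u$ to $v$. A function $g$ on $V$ is *isotonic* iff $u\preceq v$ implies $g(u)\le g(v)$. The data consist of a real function $f$ and positive weights $w$ on $V$. The *error* of $g$ at $v$ is $w(v)|f(v)-g(v)|$, and the weighted mean of two vertices is

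$$\mu_{uv}=\mu_{uv}(f)=\frac{w(u)f(u)+w(v)f(v)}{w(u)+w(v)} .$$

We use the following description of Strict [1, Theorems 3.1 and 3.2]: $\mathrm{Strict}(f,w)$ is the unique isotonic function whose errors, listed in decreasing order, are lexicographically least. In particular, adding a constant to $f$ adds that constant to Strict. It can be computed in $O(m'\log m')$ time from a transitive closure with $m'$ edges [1], and in $O(mn)$ expected time from $G$ [2].

### 2.1 Monotone Formulas

Fix $G$ and $w$. A *monotone formula* is a rooted tree whose leaves are data values $f(v)$ or real constants. Each internal node applies max, min, or a differentiable function $\mathbb R^k\to\mathbb R$ that is nondecreasing in each argument. A node may have any number of arguments, and the *size* is the number of leaves. A formula *for* a quantity must equal it for every $f$. The formula may depend on $G$ and $w$ in any way, so the transitive closure is free.

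A *monotone circuit* is the same, except that the value of a node may be used more than once. A circuit of depth $d$ with at most $k$ arguments per node unfolds into a formula of size at most $k^d$. A *monotone Boolean formula* uses AND and OR on 0-1 values.

The mappings Basic [3] and Prefix [4] have monotone formulas of size $O(n^2)$:

$$\mathrm{Basic}(f,w)(x)=\max_{u\preceq x}\ \min_{v\succeq x}\ \mu_{uv},\qquad \mathrm{Prefix}(f,w)(x)=\min_{v\succeq x}\ \max_{u\preceq v}\ \mu_{uv}.$$

For Strict, the classical formula [3, 5] takes the maximum over upper sets $U\ni x$ of the minimum over lower sets $L\ni x$ of the $L_\infty$ mean of the data on $U\cap L$.

## 3 A Monotone Circuit for Strict

The following is a pairwise form of the level set conditions in [1, Proposition 3.1].

**Lemma 3.1** *Let $g=\mathrm{Strict}(f,w)$ and $v\in V$. There is a $u\preceq v$ with $g(u)=g(v)$ and $\mu_{uv}\ge g(v)$, and there is a $u'\succeq v$ with $g(u')=g(v)$ and $\mu_{vu'}\le g(v)$.*

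**Proof:** By symmetry it suffices to find $u$. Let $c=g(v)$ and $S=\{u\preceq v: g(u)=c\}$, and suppose that $\mu_{uv}<c$ for all $u\in S$. Then $f(v)<c$, and $w(u)(f(u)-c)<w(v)(c-f(v))$ for all $u\in S$. Hence the largest error on $S$ occurs only at vertices where $f<c$. Lowering $g$ slightly on $S$ keeps it isotonic, reduces the largest error on $S$, and changes no error outside $S$. This contradicts lexicographic minimality. $\square$

Given a threshold $t$, let $U=\{v:g(v)>t\}$. Rank the vertices of $U$ by $w(u)(f(u)-t)$, with larger values ranked higher and ties broken arbitrarily. The *leader* $\pi(v)$ of $v\in U$ is the highest ranked $u\in U$ with $u\preceq v$. Leaders have three properties:

- (L1) $\mu_{\pi(v)v}>t$.
- (L2) If $v\in U$ and $v\preceq v'$, then $v'\in U$, and $\pi(v')$ equals or outranks $\pi(v)$.
- (L3) $\pi(\pi(v))=\pi(v)$.

For (L1), note that $\mu_{uv}>t$ iff $w(u)(f(u)-t)+w(v)(f(v)-t)>0$. By Lemma 3.1 some $u\in U$ with $u\preceq v$ satisfies this, and so the highest ranked one does. The other two properties are immediate.

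**Proposition 3.1** *Let $Y_0\equiv-\infty$ and*

$$Y_j(x)=\max_{u\preceq x}\ \min_{v\succeq u}\ \max\{\mu_{uv},\,Y_{j-1}(v)\}.$$

*Then $Y_n=\mathrm{Strict}(f,w)$. Thus Strict has a monotone circuit with $O(n^3)$ binary operations.*

**Proof:** First, $Y_j\le g$ by induction on $j$. Indeed, for each $u\preceq x$, Lemma 3.1 gives a $v\succeq u$ for which both $\mu_{uv}$ and $g(v)$ are at most $g(u)\le g(x)$.

Next, fix $t$. We show that $Y_j(x)>t$ whenever $x\in U$ and $u=\pi(x)$ is among the $j$ highest ranked vertices. This is vacuous for $j=0$. For $j>0$, let $v\succeq u$. By (L2) and (L3), either $\pi(v)=u$, in which case $\mu_{uv}>t$, or $\pi(v)$ outranks $u$, in which case $Y_{j-1}(v)>t$. Hence $Y_j(x)>t$. It follows that $Y_n(x)>t$ for every $t<g(x)$. $\square$

The first stage, $Y_1$, is the mirror image of Prefix.

## 4 The Lower Bound

**Theorem 4.1** *There are constants $c>0$ and $\Delta$ such that, for all sufficiently large $n$, there is a DAG $G$ with a vertex $x$ for which*

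1. *$G$ has at most $n$ vertices, all of degree at most $\Delta$, and has no directed path of two edges, and*
2. *every monotone formula for $\mathrm{Strict}(f,1)(x)$ has size at least $2^{cn/\log n}$.*

Section 4.1 reduces the theorem to a statement about Boolean circuits. Section 4.2 constructs a graph, and Section 4.3 turns it into the required circuit.

### 4.1 Regressions That Evaluate Circuits

An *alternating circuit* consists of variables, min gates, and max gates, with one gate designated as the output. Each gate has at least one argument. The arguments of a min gate are variables or max gates, and those of a max gate are min gates. The circuit can be evaluated on real numbers, and on 0-1 values it computes a monotone Boolean function.

Given such a circuit $C$, number its gates $1,\dots,s$ so that each gate has a smaller number than the gates it takes as arguments. The DAG $G_C$ has a vertex for each gate, and two vertices $i^+,i^-$ for each variable $\xi_i$. It has an edge

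- from $i^+$ to $i^-$,
- from each min gate to each of its arguments, where $i^-$ stands for $\xi_i$, and
- to each max gate from each of its arguments.

Every edge starts at a min gate or some $i^+$, and ends at a max gate or some $i^-$. Hence there is no directed path of two edges. All weights are 1, and the data are

$$f_\xi(i^\pm)=\xi_i\pm(2s+2),\qquad f_\xi(j)=\begin{cases}2j&\text{if $j$ is a min gate,}\\-2j&\text{if $j$ is a max gate.}\end{cases}$$

**Lemma 4.1** *If $|\xi_i|<1$ for all $i$, then the value of $\mathrm{Strict}(f_\xi,1)$ at each gate is the value of that gate on input $\xi$.*

**Proof:** Let $g=\mathrm{Strict}(f_\xi,1)$. Let $\gamma$ assign each gate its value, and let $\gamma(i^\pm)=\xi_i$. Then $\gamma$ is isotonic. Its error is $2s+2$ at each $i^\pm$, and lies strictly between $2j-1$ and $2j+1$ at gate $j$. Therefore $g$ has no error above $2s+2$, which gives $g(i^+)\ge\xi_i\ge g(i^-)$. Since $g$ is isotonic, $g(i^\pm)=\xi_i$.

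Suppose $g\ne\gamma$, and let $j$ be the highest numbered gate where they differ. They agree at the arguments of $j$. Since $g$ is isotonic, $g(j)<\gamma(j)<f_\xi(j)$ if $j$ is a min gate, and $g(j)>\gamma(j)>f_\xi(j)$ if it is a max gate. In either case the error of $g$ at $j$ exceeds every error of $\gamma$ on gates $1,\dots,j$. The two functions agree at all other vertices, so $\gamma$ has lexicographically smaller errors, a contradiction. $\square$

The next lemma eliminates the means and all other differentiable operations.

**Lemma 4.2** *Let $x$ be the output gate of $C$. If $\mathrm{Strict}(f,1)(x)$ on $G_C$ has a monotone formula of size $\lambda$, then the Boolean function $F$ computed by $C$ has a monotone Boolean formula with at most $\lambda$ leaves.*

**Proof:** For a 0-1 vector $e$, evaluate the formula on $f_{\epsilon e}$. For a node $\Phi$, let $\Phi'(e)$ be the right derivative of its value at $\epsilon=0$. We show, from the leaves up, that $\Phi'(e)$ exists and is nonnegative, and that the condition $\Phi'(e)>0$ is a monotone Boolean formula in $e$ with no more leaves than $\Phi$.

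At a leaf $f(i^\pm)$ the derivative is $e_i$, and at any other leaf it is 0. For internal nodes, note that the values at $\epsilon=0$ do not depend on $e$.

- At a max node, $\Phi'(e)$ is the largest derivative among the arguments that attain the maximum at $\epsilon=0$. This gives an OR of their conditions.
- At a min node we similarly obtain an AND.
- At a differentiable node, the chain rule makes $\Phi'(e)$ a fixed nonnegative combination of the derivatives of the arguments. This gives an OR over the arguments with positive coefficient, or the constant 0 if there are none.

By Lemma 4.1 the root has value $\epsilon F(e)$ for $0\le\epsilon<1$, so its derivative is $F(e)$. $\square$

### 4.2 A Pebbling Graph

In the reversible pebble game [6] on a DAG $H$, a position is a set $P$ of *pebbled* vertices. Let $N(v)$ be the set of out-neighbors of $v$. A *move* adds or removes one vertex $v$, and is allowed iff $N(v)\subseteq P$. We need a graph whose root remains hard to pebble when a constant fraction of all vertices, chosen at random, are pebbled at the outset. The recursive layout and the form of the induction below come from Paul, Tarjan and Celoni [7].

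The vertices are grouped into *layers*. A *link* from layer $W$ to layer $W'$ is a set of edges from $W$ to $W'$, at most 18 at any vertex, such that any quarter of $W$ has at least half of $W'$ among its out-neighbors.

Links exist when the two sizes are powers of 2, at least 8, and within a factor of 2 of each other. To see this, let $t$ be the larger size, and represent each layer by $t$ slots shared equally among its vertices. Take the union of 9 independent random perfect matchings of the slots. A given quarter of $W$ has no edge to a given half of $W'$ with probability at most $2^{-9t/4}$. There are at most $4^t$ such pairs of sets, so some outcome is a link.

A *block* $B$ of height $j$ has two layers, $\mathrm{In}(B)$ and $\mathrm{Out}(B)$, each with $8\cdot2^j$ vertices. If $j=0$, there is an edge from every vertex of $\mathrm{In}(B)$ to every vertex of $\mathrm{Out}(B)$. If $j>0$, then $B$ also contains two blocks $B_0,B_1$ of height $j-1$, and five links:

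$$\mathrm{In}(B)\to\mathrm{In}(B_0),\qquad \mathrm{In}(B)\to\mathrm{In}(B_1),\qquad \mathrm{Out}(B_0)\to\mathrm{In}(B_1),$$
$$\mathrm{Out}(B_0)\to\mathrm{Out}(B),\qquad \mathrm{Out}(B_1)\to\mathrm{Out}(B).$$

For $h\ge1$, the DAG $H_h$ consists of a block $B^*$ of height $h$, layers $R_0,\dots,R_{h-1}$ with $|R_j|=8\cdot 2^j$, and a root $r$. The root has an edge to every vertex of $R_0$, and there is a link from each $R_j$ to $R_{j+1}$, where $R_h=\mathrm{In}(B^*)$. There are $\Theta(h2^h)$ vertices, and all in-degrees and out-degrees are at most 36.

In a given position, a layer is *light* iff at most a quarter of it is pebbled. A block is *dead* iff one of its two layers is not light, or it has positive height and both $B_0$ and $B_1$ are dead. Otherwise it is *alive*. A position is *admissible* iff $B^*$ is alive. It is *initial* iff it is admissible, $r$ is unpebbled, and $R_0,\dots,R_{h-1}$ are light.

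**Lemma 4.3** *No sequence of moves that starts at an initial position, and uses only admissible positions, pebbles $r$.*

**Proof:** Let $P_0,P_1,\dots,P_T$ be the positions. For an interval $I$ of times, let $P(I)=\bigcup_{\tau\in I}P_\tau$. A layer is *touched* in $I$ iff at least half of it lies in $P(I)$. It is *served* in $I$ iff at least a quarter of its vertices $v$ satisfy $N(v)\subseteq P(I)$. We use two facts.

(a) If $W$ is served in $I$ and there is a link from $W$ to $W'$, then $W'$ is touched in $I$.

(b) If $W$ is touched in $I$, and is light at a time $\tau$ in or adjacent to $I$, then $W$ is served in $I$.

Fact (a) is the definition of a link. For (b), at least a quarter of $W$ lies in $P(I)\setminus P_\tau$. Each such $v$ is added or removed between two consecutive times of $I\cup\{\tau\}$. All of $N(v)$ is pebbled at both times, and at least one of them is in $I$.

Claim: if $B$ is alive at some time in $I$, and $\mathrm{In}(B)$ is touched in $I$, then there is a nonempty interval $J\subseteq I$ such that $B$ is dead throughout $J$ and $\mathrm{Out}(B)$ is served in $J$.

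It suffices to obtain this with "touched" in place of "served". For then we can enlarge $J$ to a maximal subinterval of $I$ on which $B$ is dead. This is not all of $I$, so $B$ is alive, and $\mathrm{Out}(B)$ is light, at an adjacent time. Hence (b) applies.

We use induction on the height. The layer $\mathrm{In}(B)$ is touched in $I$ and is light at some time in $I$. If the height is 0, then some vertex of $\mathrm{In}(B)$ is added or removed within $I$. At that time all of $\mathrm{Out}(B)$ is pebbled, and this single time can be used as $J$.

If the height is positive, then (b) and (a) show that $\mathrm{In}(B_0)$ and $\mathrm{In}(B_1)$ are touched in $I$. There are two cases.

- Suppose $B_0$ is dead throughout $I$. Then $B_1$ is alive at the time when $B$ is, so the claim for $B_1$ gives an interval $J$. Both sub-blocks are dead throughout $J$, and $\mathrm{Out}(B)$ is touched in $J$ by (a).
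- Otherwise the claim for $B_0$ gives an interval $J_0$ throughout which $B_0$ is dead. By (a), both $\mathrm{In}(B_1)$ and $\mathrm{Out}(B)$ are touched in $J_0$. If $B_1$ is dead throughout $J_0$, take $J=J_0$. If not, apply the claim to $B_1$ and $J_0$, and finish as in the first case.

This proves the claim.

Now suppose $r$ is pebbled at some time, and let $I=[0,T]$. The move that adds $r$ shows that $R_0$ is touched in $I$. Each $R_j$ is light at time 0, so repeated use of (b) and (a) shows that $\mathrm{In}(B^*)$ is touched in $I$. By the claim $B^*$ is dead at some time, contradicting admissibility. $\square$

**Lemma 4.4** *Pebble each vertex other than $r$ independently with probability $1/256$. The position is inadmissible with probability at most $\frac12 4^{-2^h}$, and is initial with probability at least $\frac12$.*

**Proof:** A layer of size $k$ fails to be light with probability at most $2^k\,256^{-k/4}=2^{-k}$. Let $d_j$ be the probability that a block of height $j$ is dead. Then $d_0\le2^{-7}$. Since the two sub-blocks are disjoint,

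$$d_j\le 2\cdot2^{-8\cdot2^j}+d_{j-1}^2\le\tfrac14\,4^{-2^j}+d_{j-1}^2 .$$

By induction, $d_j\le\frac12 4^{-2^j}$. The probability that the position is not initial is at most $d_h+\sum_j2^{-8\cdot2^j}<\frac12$. $\square$

### 4.3 A Circuit with No Short Formula

**Theorem 4.2** *For each $h\ge1$ there is an alternating circuit $C_h$ with $\Theta(h2^h)$ gates and variables, and with fan-in and fan-out bounded by an absolute constant, such that every monotone Boolean formula for its function has at least $4^{2^h}/255$ leaves.*

**Proof:** There is a variable $\xi_{v,i,a}$ for each vertex $v$ of $H_h$, each $i\in\{1,\dots,255\}$, and each map $a:N(v)\to\{0,\dots,255\}$. The gates are

$$A_{v,i,a}=\min\big(\{\xi_{v,i,a}\}\cup\{O_{u,a(u)}:u\in N(v),\ a(u)\ne0\}\big),\qquad O_{v,i}=\max_a A_{v,i,a},$$

and the output is $O_{r,1}$. The bounds on size, fan-in, and fan-out hold because $H_h$ has bounded degree.

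*Test inputs.* Let $\mathcal C$ be the set of colorings of the vertices of $H_h$ by $\{0,\dots,255\}$ in which $r$ has color 1.

For $\alpha\in\mathcal C$, the input $x^\alpha$ sets $\xi_{v,i,a}=1$ iff $\alpha(v)=i$ and $\alpha$ agrees with $a$ on $N(v)$. By induction from the sinks, $O_{v,\alpha(v)}=1$ whenever $\alpha(v)\neq0$. Thus the output is 1.

For $\beta\in\mathcal C$, the input $y^\beta$ sets $\xi_{v,i,a}=0$ iff $\beta(v)=i$ and no $u\in N(v)$ has $a(u)=\beta(u)\ne0$. If $\beta(v)\ne0$, then each gate $A_{v,\beta(v),a}$ has either a zero variable or an argument $O_{u,\beta(u)}$. By induction $O_{v,\beta(v)}=0$, so the output is 0.

Let $z_u(\alpha,\beta)$ be 1 if $\alpha(u)=\beta(u)\ne0$, and 0 otherwise. If a variable $\xi_{v,i,a}$ is 1 in $x^\alpha$ and 0 in $y^\beta$, then

$$z_v(\alpha,\beta)=1\quad\text{and}\quad z_u(\alpha,\beta)=0\ \text{ for all }u\in N(v).\tag{1}$$

A monotone Boolean formula with $\lambda$ leaves partitions $\mathcal C\times\mathcal C$ into at most $\lambda$ rectangles, as follows. Starting from the root, split the $\alpha$'s at each OR according to the first argument that is 1 on $x^\alpha$. Split the $\beta$'s at each AND according to the first argument that is 0 on $y^\beta$. On the rectangle reaching a leaf, that leaf is 1 in $x^\alpha$ and 0 in $y^\beta$. Thus (1) holds throughout each rectangle, for a single $v$.

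*A matrix of large rank.* Let $\mathcal A$ be the set of positions reachable from initial positions through admissible positions. By Lemma 4.3, none contains $r$. Define a real matrix indexed by $\mathcal C\times\mathcal C$:

$$M(\alpha,\beta)=\sum_{P\in\mathcal A}(-1)^{|P|}\prod_{u\notin P}z_u(\alpha,\beta).$$

For $\kappa\in\mathcal C$, let $P_\kappa$ be the set of vertices of color 0. Let $Z(\alpha,\kappa)$ be 1 if $\alpha$ agrees with $\kappa$ outside $P_\kappa$, and 0 otherwise. For any $P$ not containing $r$,

$$\prod_{u\notin P}z_u(\alpha,\beta)=\sum_{\kappa:\,P_\kappa=P}Z(\alpha,\kappa)Z(\beta,\kappa).\tag{2}$$

Hence $M=Z\Lambda Z^{T}$, where $\Lambda$ is diagonal, with entry $\pm1$ if $P_\kappa\in\mathcal A$ and 0 otherwise. When colorings are ordered by their number of zeros, $Z$ is triangular with unit diagonal. So the rank of $M$ is the number of $\kappa$ with $P_\kappa\in\mathcal A$. For a uniformly random $\kappa$, the position $P_\kappa$ has the distribution in Lemma 4.4, and therefore

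$$\operatorname{rank}M\ge|\mathcal C|/2 .$$

*Rectangles have small rank.* Restrict $M$ to a rectangle on which (1) holds for $v$. The terms with $N(v)\not\subseteq P$ vanish. For any other $P\in\mathcal A$, let $P'$ be the result of the allowed move at $v$. Since $z_v=1$, the terms for $P$ and $P'$ cancel if $P'\in\mathcal A$.

Thus a term remains only if $P'$ is inadmissible. This requires $v\ne r$, because admissibility does not depend on $r$. By (2), the rank on the rectangle is at most the number of $\kappa$ for which $P_\kappa$ is a remaining position. Recoloring $v$ turns each such $\kappa$ into a coloring whose position is inadmissible, and each of the latter arises from at most 255 colorings. By Lemma 4.4, the rank on the rectangle is at most

$$255\cdot\tfrac12\,4^{-2^h}\,|\mathcal C| .$$

The rank of $M$ is at most the sum of its ranks on the rectangles. Hence $\lambda\ge4^{2^h}/255$. $\square$

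The proof uses Razborov's rank method [8], applied to a variant of the generation problem of Raz and McKenzie [9]. The use of reachable reversible pebbling positions for monotone lower bounds is due to Potechin; see Chan and Potechin [10]. The form of $M$ follows the lifting arguments of Pitassi and Robere [11] and de Rezende et al. [12].

To our knowledge, those arguments give the best previous lower bound for monotone circuits of size $n$, namely formula size $2^{n/\log^{O(1)}n}$. They measure a position by its number of pebbles. This requires the number of colors to grow with $n$, which enlarges the circuit and loses logarithmic factors in the exponent. The new ingredient here is the pair of Lemmas 4.3 and 4.4, which force the game through an *improbable* position and so allow a fixed number of colors.

The resulting monotone depth bound, $\Omega(n/\log n)$, is optimal. Paterson and Valiant [13] showed that size $n$ implies depth $O(n/\log n)$, and the argument, in the form given by Dymond and Tompa [14], also applies to monotone circuits.

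### 4.4 Consequences for Regression

**Proof of Theorem 4.1:** Take the largest $h$ for which $G_{C_h}$ has at most $n$ vertices, and let $x$ be the output gate. Then $2^h=\Omega(n/\log n)$. The degrees are bounded because $C_h$ has bounded fan-in and fan-out. Now apply Lemma 4.2 and Theorem 4.2. $\square$

Unfolding a circuit into a formula gives the following.

**Corollary 4.1** *On the DAGs of Theorem 4.1, a monotone circuit for $\mathrm{Strict}(f,1)(x)$ has depth $\Omega(n/\log n)$ if its operations are binary, and depth $\Omega(n/\log^2n)$ if they have polynomially many arguments.* $\square$

Thus the $n$ stages in Proposition 3.1 can be reduced by at most a factor of $O(\log^2n)$, whatever bounded-depth, polynomial-size monotone circuits are used for the stages.

The cost cannot be avoided by changing to another mapping with the same good properties. A *level set* of a regression is a maximal connected set on which it is constant. A mapping *preserves level set trimming* iff replacing the data on one level set by their $L_\infty$ mean never changes the regression. The appendix of [1] shows that an $L_\infty$ isotonic regression mapping which has this property and is nondecreasing in $f$ must be Strict. A mapping given by monotone formulas is nondecreasing in $f$, so we obtain:

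**Corollary 4.2** *On the DAGs of Theorem 4.1, if an $L_\infty$ isotonic regression mapping is given by monotone formulas and preserves level set trimming, then one of the formulas has size $2^{\Omega(n/\log n)}$.* $\square$

An order in which each element is comparable to at most $\Delta$ others has dimension bounded in terms of $\Delta$ [15]. Hence these bounds also hold for points with the componentwise ordering in some fixed dimension.

## 5 Shorter Formulas

**Theorem 5.1** *For any DAG with $n$ vertices and $m$ edges, any fixed positive weights $w$, and any vertex $x$, the value $\mathrm{Strict}(f,w)(x)$ can be obtained from the means $\mu_{uv}$, $u\preceq v$, by a formula of binary max and min operations of depth*

$$d=O\!\left(\min\left\{\frac{m(\log\log m)^2}{\log m},\ \frac{n(\log\log n)^{3/2}}{\sqrt{\log n}}\right\}\right).$$

*In particular, it has a monotone formula of size at most $2^{d+1}$.*

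**Proof:** By Proposition 3.1 only the connected component of $x$ matters, so assume $n-1\le m\le n^2$. We may also assume that $n$ is large.

We use a communication game in the manner of Karchmer and Wigderson [16]. Alice has data $f$ with $\mathrm{Strict}(f,w)(x)>0$, and Bob has data $f'$ with $\mathrm{Strict}(f',w)(x)\le0$. They must name $u\preceq v$ with $\mu_{uv}(f)>0\ge\mu_{uv}(f')$.

A deterministic protocol using $d$ bits gives the required formula. Delete its unreachable nodes, and put max at Alice's nodes, min at Bob's, and the named means at the leaves. By induction, the formula at a node is positive on Alice's data reaching that node and nonpositive on Bob's. So the formula at the root is positive exactly when Strict is positive at $x$. Both commute with adding a constant to the data, and hence they are equal.

*The basic step.* Alice forms $U$, the ranking, and the leaders $\pi$ of Section 3, with $t=0$. Bob forms the lower set $L=\{v:\mathrm{Strict}(f',w)(v)\le0\}$. By Lemma 3.1, for each $u\in L$ he can choose $\sigma(u)\in L$ with $u\preceq\sigma(u)$ and $\mu_{u\sigma(u)}(f')\le0$.

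A *step* starts from a leader $u\in L$, such as $\pi(x)$. Bob names $v=\sigma(u)$, and Alice names $\pi(v)$. If $\pi(v)=u$, then they are finished, by (L1). Otherwise $\pi(v)$ outranks $u$, and lies in $L$ because $\pi(v)\preceq v$. They then move to $\pi(v)$. With $\ell=\lceil\log_2n\rceil$, a step uses $2\ell$ bits.

*Skipping steps.* Suppose Alice knows a leader $u_0\in L$ and a DAG $D$ on the leaders. Suppose $D$ has at most $e$ edges, where $e$ is known to both players, that all edges are directed toward higher rank, and that:

(∗) If a step moves from $u$ to $u'$, where $u$ equals or outranks $u_0$, then $D$ has a path from $u$ to $u'$ lying in $L$.

We show that they can then finish with $O((e+n)(\log\ell)^2/\ell)$ bits, using Valiant's depth reduction [17].

Alice labels the leaders with $\ell$-bit integers in increasing order of rank. She classifies each edge of $D$ by the most significant bit in which its endpoints differ. She then marks the $s=\lceil2\log_2\ell\rceil$ smallest classes, which together have at most $se/\ell$ edges. If those $s$ bit positions are erased, the labels still increase strictly along every unmarked edge. So a path of unmarked edges has at most $2^{\ell-s}\le2n/\ell^2$ vertices.

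Alice sends a set $T\subseteq V$ that contains the heads of the marked edges, padded to size $q=\min\{n,\lceil s(e+n)/\ell\rceil\}$. Since $q\ge n/\ell$, this takes $\lceil\log_2\binom nq\rceil=O(q\log\ell)$ bits. Bob returns $T\cap L$ using $q$ bits. Alice names the highest ranked leader in $(T\cap L)\cup\{u_0\}$, and they take steps from there.

By (∗), the steps follow a path of $D$ inside $L$. No vertex of this path after the first is in $T$, so the path has no marked edge. The steps therefore use $O(n/\ell)$ bits, and the total is as claimed.

*The bound in terms of $m$.* Let $u_0=\pi(x)$. For each edge $(y,z)$ of $G$ with $y\in U$ and $\pi(y)\ne\pi(z)$, put the edge $(\pi(y),\pi(z))$ in $D$. It is directed toward higher rank by (L2). For a leader $u\in L$, a path in $G$ from $u$ to $\sigma(u)$ lies in $U\cap L$. Its image under $\pi$, with repetitions removed, is the path required by (∗). Thus we can take $e=m$.

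*The bound in terms of $n$.* Let $k=\lceil\sqrt{\ell/\log_2\ell}\,\rceil$. Bob starts with $K=\emptyset$. As long as some $v\in L$ has at least $k$ vertices $u\preceq v$ outside $K$, he selects $v$ and adds all $u\preceq v$ to $K$. He selects at most $n/k$ vertices, and sends this set using $O((n/k)\log k)$ bits. Both players now know $K$, and $K\subseteq L$.

Call $v$ *thin* iff fewer than $k$ vertices $u\preceq v$ lie outside $K$. Every vertex of $L$ is thin. Let $u_0$ be the highest ranked leader in $K\cup\{\pi(x)\}$. Put in $D$

- an edge from $u_0$ to every higher ranked leader, and
- the edge $(u,\pi(v))$ whenever $u\notin K$ is a leader, $v\succeq u$ is thin, and $\pi(v)\ne u$.

There are at most $kn$ edges. Every leader that outranks $u_0$ is outside $K$, so each move covered by (∗) is a single edge of $D$. The total number of bits is

$$O\!\left(\frac{n\log k}{k}+\frac{kn(\log\ell)^2}{\ell}\right)=O\!\left(\frac{n(\log\ell)^{3/2}}{\sqrt\ell}\right).\qquad\square$$

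## 6 Final Remarks

Basic and Prefix achieve monotonicity with formulas of quadratic size. If level set trimming is also required, the worst-case size of a monotone formula over DAGs with $m$ edges rises to between $2^{\Omega(m/\log m)}$ and $2^{O(m(\log\log m)^2/\log m)}$. The hard DAGs are sparse and are their own transitive closures, so the algorithm of [1] takes only $O(n\log n)$ time on them. The difficulty comes from the long chains of dependence between larger and smaller errors.

The lower bound has three limitations. It is asymptotic, and the constants in the construction are very large. It uses exactness and differentiability, in Lemma 4.2, so it does not cover approximate formulas or discontinuous operations. It also does not cover operations that are not monotonic, such as subtraction. For those, Lemma 4.1 gives conditional evidence. Any monotone Boolean circuit can be made alternating by inserting one-argument gates, and evaluating monotone circuits is P-complete [18]. Taking $\xi_i\in\{0,\frac12\}$ shows that deciding whether $\mathrm{Strict}(f,1)(x)>0$ is P-complete for rational data.

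Finally, we do not know whether the factor $(\log\log m)^2$ can be removed from Theorem 5.1, or whether dense DAGs can force an exponent larger than $n/\log n$ by a power of $\log n$.
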